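\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf Non-Quadratic Proximal Terms in the Distributed Method of Multipliers:\\ Norm Clipping versus Coordinatewise Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributed Approximate Method of Multipliers (DAMM) of Wu and Lu lets each node penalize its step by a private convex kernel. For non-quadratic kernels, of which clipping is a limiting case, its convergence under mere convexity was left undecided. We show that the answer depends on the geometry of the kernels. With radial kernels, such as norm clipping at uncoordinated thresholds, DAMM solves every convex composite problem whose primal-dual solution set is nonempty and bounded. With arbitrary kernels, it does so whenever the nonsmooth terms grow at most quadratically. Both results hold under the step-size condition of the quadratic case. The last iterate converges at rate $O(1/\sqrt k)$, at rate $O(1/k)$ on smooth problems, and linearly on smooth, locally restricted strongly convex problems. Conversely, for every non-quadratic, piecewise smooth coordinatewise kernel, every network and every $\gamma>2$, we construct an unconstrained convex problem with growth $O(\|x\|^\gamma)$ and a unique primal-dual solution on which DAMM diverges. Quadratic growth is therefore the exact threshold for coordinatewise clipping, however small the step-size is.
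\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $N\ge2$ nodes, linked by a connected undirected graph, that cooperate to solve
\begin{equation}\label{eq:prob}
\underset{x\in\R^n}{\operatorname{minimize}}\quad\sum_{i=1}^N\bigl(f_i(x)+h_i(x)\bigr).
\end{equation}
The smooth convex function $f_i$ and the possibly nonsmooth convex function $h_i$ are known only to node $i$.

Many algorithms for \eqref{eq:prob}, including EXTRA \cite{EXTRA}, PG-EXTRA \cite{PGEXTRA} and DPGA \cite{DPGA}, alternate a multiplier update with a local step that carries a quadratic proximal term. Wu and Lu \cite{WuLu} unified them in the Distributed Approximate Method of Multipliers (DAMM). The first new algorithm they extracted from it \cite[Example 1]{WuLu} replaces the quadratic by a general convex function of the step $x-x_i^k$, which we call a \emph{kernel}. Their result for merely convex problems requires a fixed quadratic surrogate and does not cover this algorithm. Their other results need local restricted strong convexity. They also need a step-size bound that involves the variation of the kernel's Hessian and, in general, the initial point.

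This paper asks \emph{which kernels can be used without losing convergence}. A kernel acts as a nonlinear preconditioner on the search direction \cite{Maddison}, and the usual forms of clipping arise in this way \cite{Oikonomidis}. The question thus includes whether the nodes of PG-EXTRA may clip their steps independently. Clipping heterogeneous local gradients is known to cause a bias, which has been treated by error feedback \cite{Clip21}. In DAMM the multiplier lies inside the nonlinearity, so the fixed points are exact and only stability is at issue.

The closest earlier work concerns the centralized proximal point algorithm. Luque \cite{Luque} proved convergence for preconditioners that preserve directions in the whole space. Laude and Patrinos \cite{Laude} allowed general kernels, found a monotonicity property of the residuals, and obtained convergence along subsequences. Neither result applies to DAMM, which takes explicit steps in $f_i$ and in the penalty. Moreover, a sum of local radial kernels is in general not radial, so the usual argument that the distance to a solution decreases is unavailable even for norm clipping.

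Our results are as follows. The first two use only the step-size condition that \cite{WuLu} imposes for quadratic kernels.
\begin{enumerate}[i)]
\item \emph{Radial} kernels, which may differ between nodes, give convergence on every problem with a nonempty bounded primal-dual solution set.
\item \emph{Arbitrary} kernels give a vanishing optimality residual if the $h_i$'s grow at most quadratically, or if the objective grows superlinearly. For bounded solution sets, we obtain last-iterate rates in both i) and ii).
\item For \emph{every} non-quadratic, piecewise smooth coordinatewise kernel and every network, the growth exponent $2$ in ii) cannot be increased.
\end{enumerate}

Section~\ref{sec:alg} describes the algorithm and relates it to existing methods. Section~\ref{sec:conv} gives the convergence results, Section~\ref{sec:div} gives the divergence result, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

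\textbf{Notation and Definition}: Bold letters denote stacked vectors such as $\x=(x_1,\ldots,x_N)\in\R^{Nn}$. We let $S=\{\x\,|\,x_1=\cdots=x_N\}$, and $\Pi$ is the orthogonal projection onto $S^\perp$. For $A\succeq\mb O$, $\|z\|_A^2=z^TAz$ and $A^\dag$ is the pseudoinverse. The conjugate of a convex function $\psi$ is $\psi^*$, and $\mathcal I_X$ is the indicator function of $X$. A function is of class $C^{1,1}$ if its derivative is Lipschitz. An overline denotes the mean of a periodic function. The letters $c$ and $C$ stand for positive constants that may change between occurrences. They may depend on the problem, the algorithm and the initial point, but not on iteration indices.

\section{DAMM with General Kernels}\label{sec:alg}

\subsection{The Algorithm}

Let $f(\x)=\sum_if_i(x_i)$, $h(\x)=\sum_ih_i(x_i)$ and $F=f+h$. Problem~\eqref{eq:prob} amounts to minimizing $F$ on $S$, and its primal-dual solution set is
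\[
Z^\star=\{(\x,\q)\in S\times S^\perp\,|\,\mb0\in\partial F(\x)+\q\}.
\]

\begin{assumption}\label{asm:prob}
Each $f_i:\R^n\to\R$ is convex with an $M_i$-Lipschitz gradient, $M_i>0$. Each $h_i:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex. The set $Z^\star$ is nonempty.
\end{assumption}

The set $Z^\star$ is bounded if, for instance, \eqref{eq:prob} has a bounded solution set and the domains of the $h_i$'s share an interior point.

\begin{assumption}\label{asm:weights}
The matrices $P,\tilde P\in\R^{N\times N}$ are symmetric, their off-diagonal entries vanish outside the edges of the graph, $P\succeq\tilde P\succeq\mb O$, and $\operatorname{Null}(P)=\operatorname{Null}(\tilde P)=\operatorname{span}(\mb1)$.
\end{assumption}

Put $H=P\otimes I_n$ and $\tilde H=\tilde P\otimes I_n$. The penalty parameter of \cite{WuLu} is absorbed into these matrices. Given kernels $\psi_i:\R^n\to\R\cup\{+\infty\}$, let $\psi(\mb d)=\sum_i\psi_i(d_i)$. From $\x^0\in\operatorname{dom}h$ and $\q^0\in S^\perp$, DAMM generates
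\begin{align}
\x^{k+1}&=\operatorname*{arg\,min}_{\x}\ \psi(\x-\x^k)+h(\x)+\ip{\nabla f(\x^k)+\q^k+H\x^k}{\x},\label{eq:primal}\\
\q^{k+1}&=\q^k+\tilde H\x^{k+1}.\label{eq:dual}
\end{align}
The minimization splits over the nodes, and each iteration needs one exchange between neighbors.

\begin{assumption}\label{asm:kernel}
There are $\epsilon_1,\ldots,\epsilon_N,L,R>0$ such that:
\begin{enumerate}[(a)]
\item Each $\psi_i-\frac{\epsilon_i}2\|\cdot\|^2$ is closed and convex.
\item $0\le\psi_i(d)\le\frac L2\|d\|^2$ whenever $\|d\|\le R$.
\item $\Lambda_\epsilon\succ H+\Lambda_M/2$, where $\Lambda_\epsilon=\operatorname{diag}(\epsilon_i)\otimes I_n$ and $\Lambda_M=\operatorname{diag}(M_i)\otimes I_n$.
\end{enumerate}
\end{assumption}

By (a) and (b), the iterates exist and are unique. For $\psi_i=\frac{\epsilon_i}2\|\cdot\|^2$, condition (c) is exactly that of \cite[Theorem 1]{WuLu}. It involves neither $L$ nor $R$.

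\begin{example}\rm
The algorithm of \cite[Example 1]{WuLu} has $\psi_i(d)=\frac{\epsilon_i}2\|d\|^2+r_i(d)-r_i(0)-\ip{\nabla r_i(0)}d$, where $r_i$ is convex, smooth and twice continuously differentiable.
\end{example}

\begin{example}\rm
A kernel is \emph{radial} if it depends only on $\|d\|$. \emph{Norm clipping} is $\psi_i=\frac{\epsilon_i}2\|\cdot\|^2+\mathcal I_{\{\|d\|\le R_i\}}$, which confines the proximal step to a ball. If $h_i\equiv0$, node $i$ computes its usual step and shortens it to length at most $R_i$.
\end{example}

\begin{example}\label{ex:coord}\rm
A kernel is \emph{coordinatewise} if it equals $\sum_{j=1}^n\phi(d_{(j)})$, where $d_{(j)}$ is the $j$th entry of $d$. If $h_i\equiv0$, the scalar map $\sigma=(\phi^*)'$ is applied to each entry of the search direction. \emph{Coordinatewise clipping} is $\sigma(p)=\max\{-R,\min\{R,p/\epsilon\}\}$. Other choices are $\sigma(p)=\tanh(p/\epsilon)$ and $\sigma(p)=p/\sqrt{\epsilon^2+p^2}$.
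\end{example}

\subsection{Connections with Existing Methods}

Quadratic kernels give EXTRA, PG-EXTRA and DPGA \cite[Section III]{WuLu}. Bregman multiplier and primal-dual methods \cite{BADMM,Zhang} are also non-quadratic. Their optimality conditions contain a difference $\nabla\psi(\x^{k+1})-\nabla\psi(\x^k)$, which yields a telescoping distance. The term $\nabla\psi(\x^{k+1}-\x^k)$ produced by \eqref{eq:primal} does not.

A radial kernel can be read as a state-dependent local step-size. Variable metric analyses \cite{Combettes,Banert} assume monotone metrics, possibly up to summable errors, and the adaptive method of \cite{Chen} makes the local step-sizes agree after finitely many iterations. No such property is imposed here.

\section{Convergence Analysis}\label{sec:conv}

Assumptions~\ref{asm:prob}--\ref{asm:kernel} hold throughout this section. Fix $(\x^\star,\q^\star)\in Z^\star$, let $F^\star=F(\x^\star)$, and choose $\varsigma\in(0,1)$ with $H+\Lambda_M/2\preceq\varsigma\Lambda_\epsilon$. For $k\ge1$, write $\mb d^k=\x^k-\x^{k-1}$ and $\mb s^k=\nabla f(\x^k)-\nabla f(\x^{k-1})$. Since $\psi$ is continuous at $\mb0$ and $\x^{k-1}\in\operatorname{dom}h$, there are $\mb p^k\in\partial\psi(\mb d^k)$ and $\mb g^k\in\partial h(\x^k)$ with
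\begin{equation}\label{eq:opt}
\mb p^k+\mb g^k+\nabla f(\x^{k-1})+\q^{k-1}+H\x^{k-1}=\mb0.
\end{equation}
We measure optimality by $\operatorname{res}^k=\|\mb r^k\|+\|\Pi\x^k\|$, where
\begin{equation}\label{eq:r}
\mb r^k:=\nabla f(\x^k)+\mb g^k+\q^k=\mb s^k-\mb p^k-H\x^{k-1}+\tilde H\x^k\ \in\ \partial F(\x^k)+\q^k.
\end{equation}

\subsection{Convergence under General Convexity}

In place of a distance to $Z^\star$, we follow the energy $E^k=\psi^*(\mb p^k)+\frac12\|\x^k\|_{\tilde H}^2\ge0$. The next lemma combines the residual monotonicity of He and Yuan \cite{HeYuan} with the use of $\psi^*$ in \cite{Maddison,Laude}.

\begin{lemma}\label{lem:energy}
For all $k\ge1$,
\begin{gather}
E^k-E^{k+1}\ge\tfrac12\|\mb d^k\|_H^2+(1-\varsigma)\|\mb s^k\|_{\Lambda_M^{-1}}^2,\label{eq:energy}\\
\|\mb p^k\|+\|\mb d^k\|+\operatorname{res}^k\le C\sqrt{E^k}.\label{eq:control}
\end{gather}
\end{lemma}
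\begin{proof}See Appendix~\ref{app:energy}.\end{proof}

Thus $E^k$ decreases to a limit $E^\infty$, and the difficulty is to decide whether $E^\infty=0$. Define
\[
\Phi(\x)=F(\x)+\ip{\q^\star}\x-F^\star+\tfrac12\|\x\|_H^2\ \ge\ \tfrac12\|\x\|_H^2 .
\]
The augmented Lagrangian is a familiar potential in nonconvex analyses such as \cite{Hong}. Together with a summation by parts, it bounds the energy in terms of the energy that remains to be dissipated.

\begin{lemma}\label{lem:window}
Let $1\le a<b$ and $Q=\max_{a\le k\le b}\|\q^k-\q^\star\|$. Then
\begin{equation}\label{eq:window}
(b-a)E^b\le C\Bigl(\Phi(\x^a)+Q\sqrt{E^a}+Q\sqrt{(b-a)(E^a-E^\infty)}\Bigr).
\end{equation}
In particular, $E^\infty=0$ whenever $\|\q^k\|=O(\sqrt k)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

The last lemma restricts the directions in which the iterates could escape. It gives separate signs for the primal and the dual part, so the two parts may be weighted differently.

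\begin{lemma}\label{lem:escape}
Suppose $Z^\star$ is bounded. Suppose that, along a subsequence, $t_k\to\infty$, $(\x^k,\q^k)/t_k\to(\hat\x,\hat\q)\ne\mb0$, $\mb r^k\to\hat{\mb r}$ and $\Pi\x^k\to\hat{\mb u}$. Then $\hat\x\in S$ and
\[
\ip{\hat{\mb r}}{\hat\x}\ge0\ge\ip{\hat\q}{\hat{\mb u}},
\]
and at least one of the two inequalities is strict.
\end{lemma}
\begin{proof}See Appendix~\ref{app:escape}.\end{proof}

\begin{theorem}\label{thm:conv}
We have $E^k\to0$, and hence $\operatorname{res}^k\to0$, in each of the following cases:
\begin{enumerate}[(a)]
\item Every $\psi_i$ is radial and $Z^\star$ is bounded.
\item For all nodes $i$ but at most one, $h_i(x)\le C(1+\|x\|^2)$ on $\R^n$.
\item $\sum_i(f_i(x)+h_i(x))/\|x\|\to+\infty$ as $\|x\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

Case (a) allows arbitrary private constraints. Case (b) covers all smooth problems and all Lipschitz regularizers, which need not be identical. Case (c) covers strongly convex problems and problems in which some node has a compact constraint set. It is an analogue of the coercivity considered in \cite{Laude}, imposed here on the primal objective only.

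\subsection{Convergence Rates}

Following \cite{WuLu}, we call $\tilde f=\sum_if_i$ \emph{locally restricted strongly convex} at a solution $x^\star$ if every bounded set admits a constant $c>0$ such that $\ip{\nabla\tilde f(x)-\nabla\tilde f(x^\star)}{x-x^\star}\ge c\|x-x^\star\|^2$ on that set.

\begin{theorem}\label{thm:rates}
Suppose $Z^\star$ is bounded and one of the cases of Theorem~\ref{thm:conv} holds. Then $\operatorname{dist}((\x^k,\q^k),Z^\star)\to0$. Moreover, the error $\operatorname{res}^k+|F(\x^k)-F^\star|$
\begin{enumerate}[(a)]
\item is $O(1/\sqrt k)$;
\item is $O(1/k)$ if $h\equiv0$;
\item decays geometrically, as does $\|\x^k-\x^\star\|$, if $h\equiv0$ and $\tilde f$ is locally restricted strongly convex at $x^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

The exponent in (a) is the one known for the last iterate of Euclidean splitting methods \cite{HeYuan,Davis}. Part (b) gives the last iterate, for any kernel, the order that \cite[Theorem 1]{WuLu} gives the running average for quadratic kernels. For linear convergence, \cite[Theorem 2]{WuLu} requires the surrogate's curvature to exceed a multiple of $\Delta^2/m_\rho$, where $\Delta$ is the variation of its Hessian and $m_\rho$ is a convexity parameter on a set determined by the initial point. Part (c) removes this requirement for \eqref{eq:primal}--\eqref{eq:dual}.

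\section{Divergence with Coordinatewise Kernels}\label{sec:div}

Call $\phi:\R\to\R\cup\{+\infty\}$ \emph{admissible} if it satisfies Assumption~\ref{asm:kernel}(a)(b) and $\sigma=(\phi^*)'$ is piecewise $C^1$ on every compact interval. Then $\sigma$ is Lipschitz, $\sigma(0)=0$, and $p\sigma(p)>0$ for $p\neq0$. All the choices in Example~\ref{ex:coord} are admissible, and so is every coordinatewise kernel allowed in \cite[Example 1]{WuLu}.

\begin{theorem}\label{thm:div}
Let $\phi$ be admissible and not quadratic. There is a dimension $n$, depending only on $\phi$, with the following property. For any $N\ge2$, any $P,\tilde P$ under Assumption~\ref{asm:weights}, any $M_1,\ldots,M_N>0$ and any $\gamma>2$, there is a problem under Assumption~\ref{asm:prob} such that:
\begin{enumerate}[(a)]
\item $0\le h_i(x)\le C(1+\|x\|^\gamma)$ on $\R^n$ for all $i$.
\item $Z^\star=\{(\mb0,\mb0)\}$, and $f_i(x)=\frac{M_i}2\|x\|^2$ and $h_i(x)=0$ near the origin.
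\item If every node uses the kernel $\sum_j\phi(d_{(j)})$, then for $\q^0=\mb0$ and some $\x^0$,
\[
\min_i\|x_i^k\|\ge ck,\qquad F(\x^k)-F^\star\ge ck,\qquad\|\Pi\x^k\|\ge c,\qquad\forall k\ge0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:loop} and~\ref{app:div}.\end{proof}

\begin{corollary}\label{cor:iff}
Fix $\gamma>0$, a network, an admissible $\phi$ used by all nodes, and parameters under Assumptions~\ref{asm:weights} and~\ref{asm:kernel}. Consider, in all dimensions, the problems under Assumption~\ref{asm:prob} with bounded $Z^\star$ and $h_i(x)\le C(1+\|x\|^\gamma)$. The iterates approach $Z^\star$ on all these problems, from all initial points, if and only if $\gamma\le2$ or $\phi$ is quadratic.
\end{corollary}
\begin{proof}
A quadratic $\phi$ gives a radial kernel. Apply Theorems~\ref{thm:conv}--\ref{thm:div}.
\end{proof}

By \cite[Proposition 1]{WuLu}, the problem in Theorem~\ref{thm:div} is locally restricted strongly convex. Hence the parameter condition of \cite[Theorem 3]{WuLu} cannot be replaced, for these kernels, by one involving only the kernel, the weights and the $M_i$'s.

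The proof uses two consequences of the nonlinearity of $\sigma$. First, a periodic input $y$ and its output $\sigma(y)$ can have means of opposite signs, so oscillating subgradients can push the iterates uphill. Second, $\sigma$ shifts the phases of two harmonics against each other, which lets the oscillation satisfy the subgradient inequality with a positive margin. We then slow the oscillation down gradually, so that it dissipates only a finite amount of energy. Its multipliers are $O(k^\beta)$ with $\beta>1/2$ arbitrarily close to $1/2$, so the exponent in Lemma~\ref{lem:window} is sharp as well.

\begin{rem}
The constants in Theorem~\ref{thm:rates} depend on a bound for the trajectory and are not explicit. We do not prove convergence to a single point when $Z^\star$ is not a singleton, nor an ergodic $O(1/k)$ objective rate when $h\not\equiv0$. We do not know whether Theorem~\ref{thm:conv}(a) holds for unbounded $Z^\star$.
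\end{rem}

\section{Conclusion}\label{sec:concl}

We have studied DAMM with non-quadratic kernels on convex problems with bounded primal-dual solution sets. Radial kernels converge on all of them, with no coordination and no reduction of the step-size. Arbitrary kernels converge up to quadratic growth of the nonsmooth terms. Beyond that growth, every admissible non-quadratic coordinatewise kernel can diverge on every network.

\appendix

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

We first record that, for $p\in\partial\psi_i(d)$,
\begin{equation}\label{eq:kernel}
\ip pd\ge\max\{\epsilon_i\|d\|^2,\psi_i^*(p)\},\qquad
\psi_i^*(p)\ge\min\Bigl\{\frac{\|p\|^2}{2L},\frac{R\|p\|}2\Bigr\},\qquad
\|p\|\le2L\|d\|\ \text{ if }\|d\|\le\frac R2 .
\end{equation}
The first bound follows from $\partial\psi_i(0)=\{0\}$, strong monotonicity and Fenchel's equality. The second follows by testing the supremum defining $\psi_i^*(p)$ at $\min\{1/L,R/\|p\|\}p$. The third follows from $\|p\|\|d\|\le\psi_i(d+\|d\|p/\|p\|)\le2L\|d\|^2$.

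Subtract \eqref{eq:opt} at $k$ from \eqref{eq:opt} at $k+1$. Monotonicity of $\partial h$ gives
\[
\ip{\mb p^{k+1}-\mb p^k+\mb s^k+H\mb d^k+\tilde H\x^k}{\mb d^{k+1}}\le0 .
\]
Let $\mb e=\mb d^{k+1}-\mb d^k$. By Fenchel's equality, strong convexity of $\psi$ and cocoercivity of each $\nabla f_i$,
\begin{align*}
\ip{\mb p^{k+1}-\mb p^k}{\mb d^{k+1}}&=\psi^*(\mb p^{k+1})-\psi^*(\mb p^k)+\psi(\mb d^{k+1})-\psi(\mb d^k)-\ip{\mb p^k}{\mb e}\\
&\ge\psi^*(\mb p^{k+1})-\psi^*(\mb p^k)+\tfrac12\|\mb e\|_{\Lambda_\epsilon}^2,\\
\ip{\mb s^k}{\mb d^{k+1}}&\ge\|\mb s^k\|_{\Lambda_M^{-1}}^2+\ip{\mb s^k}{\mb e}\ge(1-\varsigma)\|\mb s^k\|_{\Lambda_M^{-1}}^2-\tfrac1{4\varsigma}\|\mb e\|_{\Lambda_M}^2,\\
2\ip{H\mb d^k}{\mb d^{k+1}}&=\|\mb d^k\|_H^2+\|\mb d^{k+1}\|_H^2-\|\mb e\|_H^2,\\
2\ip{\tilde H\x^k}{\mb d^{k+1}}&=\|\x^{k+1}\|_{\tilde H}^2-\|\x^k\|_{\tilde H}^2-\|\mb d^{k+1}\|_{\tilde H}^2 .
\end{align*}
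Since $H\succeq\tilde H$ and $\Lambda_\epsilon\succeq H+\Lambda_M/(2\varsigma)$, these yield \eqref{eq:energy}.

As $E^k\le E^1$, \eqref{eq:kernel} shows that $\mb p^k$ is bounded, and then that $\|\mb p^k\|+\|\mb d^k\|\le C\sqrt{E^k}$. Also $\|\Pi\x^k\|\le C\sqrt{E^k}$ by the definition of $E^k$. Now \eqref{eq:r} gives \eqref{eq:control}.

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

Put $\Phi^k=\Phi(\x^k)$ and $\Psi^k=\ip{\q^k-\q^\star}{\x^k}$, so that $\Phi^k+\Psi^k=F(\x^k)-F^\star+\ip{\q^k}{\x^k}+\frac12\|\x^k\|_H^2$. Smoothness of $f$, convexity of $h$, \eqref{eq:dual} and \eqref{eq:opt} give
\begin{align*}
\Phi^{k+1}+\Psi^{k+1}-\Phi^k-\Psi^k&\le-\ip{\mb p^{k+1}}{\mb d^{k+1}}+\tfrac12\|\mb d^{k+1}\|_{\Lambda_M+H}^2+\|\x^{k+1}\|_{\tilde H}^2\\
&\le-(1-\varsigma)E^{k+1}+\tfrac32\|\x^{k+1}\|_{\tilde H}^2,
\end{align*}
where the last step uses $(\Lambda_M+H)/2\preceq\varsigma\Lambda_\epsilon$ and \eqref{eq:kernel}. By \eqref{eq:dual}, $\|\x^{k+1}\|_{\tilde H}^2=\Psi^{k+1}-\Psi^k-\ip{\q^k-\q^\star}{\mb d^{k+1}}$. Let $W^k=\Phi^k-\Psi^k/2$. Since $\q^k-\q^\star\in S^\perp$, \eqref{eq:energy} implies
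\[
(1-\varsigma)E^{k+1}\le W^k-W^{k+1}+C\|\q^k-\q^\star\|\sqrt{E^{k+1}-E^{k+2}}.
\]
Sum over $a\le k<b$. Using $\Phi^b\ge0$, $|\Psi^k|\le C\|\q^k-\q^\star\|\sqrt{E^k}$, the monotonicity of $E^k$ and the Cauchy--Schwarz inequality, we obtain \eqref{eq:window}.

If $\|\q^k\|=O(\sqrt k)$, divide \eqref{eq:window} by $b$ and let $b\to\infty$. This gives $E^\infty\le C\sqrt{E^a-E^\infty}$ for every $a$. Letting $a\to\infty$ yields $E^\infty=0$.

\subsection{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

All limits are taken along the subsequence. Since $\Pi\x^k$ is bounded, $\hat\x\in S$ and $F(\x^k)\ge F^\star-\ip{\q^\star}{\x^k}\ge-C$. By \eqref{eq:r},
\begin{equation}\label{eq:subgrad}
F(\mb y)\ge F(\x^k)+\ip{\mb r^k-\q^k}{\mb y-\x^k},\qquad\forall\mb y.
\end{equation}
Dividing by $t_k$ gives
\begin{equation}\label{eq:limsup}
\limsup F(\x^k)/t_k\le\ip{\hat{\mb r}}{\hat\x}+\ip{\hat\q}{\mb y-\hat{\mb u}},\qquad\forall\mb y\in\operatorname{dom}F.
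\end{equation}
Taking $\mb y=\x^j$ and letting $j\to\infty$ bounds the left-hand side by $\ip{\hat{\mb r}}{\hat\x}$. Conversely, \eqref{eq:subgrad} at index $j$ with $\mb y=\x^k$ gives $\liminf F(\x^k)/t_k\ge\ip{\mb r^j-\q^j}{\hat\x}=\ip{\mb r^j}{\hat\x}$. Therefore
\[
\lim F(\x^k)/t_k=\ip{\hat{\mb r}}{\hat\x}\ge0 .
\]
Now \eqref{eq:limsup} reads $\ip{\hat\q}{\hat{\mb u}}\le\ip{\hat\q}{\mb y}$ on $\operatorname{dom}F$, and $\mb y=\x^\star$ gives $\ip{\hat\q}{\hat{\mb u}}\le0$.

Suppose both quantities vanish, and let $t\ge0$. Convexity and closedness of $F$, applied to the points $\x^\star+(t/t_k)(\x^k-\x^\star)$, give $F(\x^\star+t\hat\x)\le F^\star$. Also $F(\mb y)+\ip{\q^\star+t\hat\q}{\mb y}\ge F^\star$ for all $\mb y$. Hence $(\x^\star+t\hat\x,\q^\star+t\hat\q)\in Z^\star$ for all $t\ge0$, which contradicts boundedness.

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

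By Lemma~\ref{lem:window}, it suffices to show $\|\q^k\|=O(\sqrt k)$. By Lemma~\ref{lem:energy}, the sequences $\mb p^k,\mb d^k,\mb r^k,\Pi\x^k$ are bounded, $\Pi\mb d^k\to\mb0$ and $\mb s^k\to\mb0$.

\emph{Case (a).} Radiality gives $p_i^k=\lambda_i^kd_i^k$, and by \eqref{eq:kernel} we may take $\epsilon_i\le\lambda_i^k\le C$. Let $\lambda^k=\frac1N\sum_i\lambda_i^k$. Summing the blocks of \eqref{eq:r} yields
\begin{equation}\label{eq:parallel}
\textstyle\sum_ir_i^k=-\lambda^k\sum_id_i^k+o(1).
\end{equation}
Let $t_k^2=\|\x^k\|^2+\|\q^k\|_{\tilde H^\dag}^2$, and suppose $t_k$ is unbounded. Choose a subsequence with $t_k\to\infty$ and $t_k\ge t_{k-1}$, along which the limits in Lemma~\ref{lem:escape} exist and $\lambda^k\to\lambda>0$. Along it,
\[
0\le\tfrac12(t_k^2-t_{k-1}^2)\le\ip{\x^k}{\mb d^k}+\ip{\q^k}{\Pi\x^k}.
\]
Divide by $t_k$, and use \eqref{eq:parallel} and $\hat\x\in S$. We obtain $0\le-\ip{\hat{\mb r}}{\hat\x}/\lambda+\ip{\hat\q}{\hat{\mb u}}$, contrary to Lemma~\ref{lem:escape}. Hence $\q^k$ is bounded.

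\emph{Case (b).} Let the growth bound hold for all $i\ne j$, and put $\varrho^2=\sum_{i\ne j}\|q_i^k\|^2$. Since $\sum_iq_i^k=0$, we have $\|\q^k\|\le\sqrt N\varrho$. For $t\in(0,1]$, apply \eqref{eq:subgrad} with $y_j=x^\star$ and $y_i=x^\star-tq_i^k$ for $i\ne j$. As $\ip{\q^k}{\mb y}=-t\varrho^2$, $F(\x^k)\ge-C$ and $\|\x^k\|\le Ck$,
\[
t\varrho^2\le F(\mb y)-F(\x^k)-\ip{\q^k}{\Pi\x^k}+\ip{\mb r^k}{\x^k-\mb y}\le C(t^2\varrho^2+\varrho+k),
\]
with $C$ independent of $t$. A fixed $t\le1/(2C)$ gives $\varrho^2=O(k)$.

\emph{Case (c).} Taking $\mb y=\x^\star$ in \eqref{eq:subgrad} gives, for any problem,
\begin{equation}\label{eq:gap}
\Phi^k+\Psi^k\le\ip{\mb r^k}{\x^k-\x^\star}+\tfrac12\|\x^k\|_H^2 .
\end{equation}
The closed convex function $\Phi$ grows superlinearly along every ray from $\x^\star$. For rays in $S$ this is the hypothesis, and for other rays it follows from $\Phi\ge\frac12\|\cdot\|_H^2$. Hence $\Phi^*$ is finite everywhere \cite[Corollary 13.3.1]{Rock}, and thus bounded on bounded sets. By \eqref{eq:gap}, $\Psi^k\le\Phi^*(\mb r^k)+C\le C$. Finally, $\|\q^k-\q^\star\|_{\tilde H^\dag}^2-\|\q^{k-1}-\q^\star\|_{\tilde H^\dag}^2\le2\Psi^k$, so $\|\q^k\|^2=O(k)$.

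\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

If the iterates were unbounded, Lemma~\ref{lem:escape} would apply with $\hat{\mb r}=\hat{\mb u}=\mb0$, which is impossible. So they are bounded, and their cluster points lie in $Z^\star$ because $\partial F$ has a closed graph. By \eqref{eq:control} and \eqref{eq:gap}, $\Phi^k\le C\sqrt{E^k}$ and hence $|F(\x^k)-F^\star|\le C\sqrt{E^k}$. It remains to bound $E^k$.

(a) With $b=2a$, \eqref{eq:window} shows that $y_a=aE^a$ satisfies $y_{2a}\le C\sqrt{y_a}$. Thus $y_a$ is bounded along the powers of two, and monotonicity gives $E^k=O(1/k)$.

(b) Here $\q^k-\q^\star=\mb r^k-(\nabla f(\x^k)-\nabla f(\x^\star))$. Smoothness and convexity give $\|\nabla f(\x^k)-\nabla f(\x^\star)\|^2\le C\Phi^k$. Hence $Q\le C(E^a)^{1/4}$ in \eqref{eq:window}, and $y_a=a^2E^a$ satisfies $y_{2a}\le C(y_a^{1/2}+y_a^{3/4})$. It follows that $E^k=O(1/k^2)$.

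(c) At the node average $x_{\rm av}^k$, we have $\|\nabla\tilde f(x_{\rm av}^k)\|\le C\operatorname{res}^k$. Restricted strong convexity on the bounded trajectory gives $\|\x^k-\x^\star\|\le C\sqrt{E^k}$. Hence $Q\le C\sqrt{E^a}$ and $\Phi^a\le CE^a$, so \eqref{eq:window} yields $E^{a+l}\le CE^a/\sqrt l$ for all $a,l\ge1$. Fix $l$ with $C/\sqrt l\le1/2$.

\subsection{A Periodic Motion for Theorem~\ref{thm:div}}\label{app:loop}

From now on, $\phi$ is admissible and not quadratic, and $\sigma$ acts entrywise on vectors.

\begin{lemma}\label{lem:loop}
There are an integer $J$, a constant $c_0>0$, and $2\pi$-periodic $C^{1,1}$ curves $p:\R\to\R^{n_1}$ and $\zeta:\R\to\R^{n_2}\setminus\{0\}$ with the following properties. Let $d=\sigma(p)$ and
\[
K(u;s,t)=\ip{p(t)-p(u)}{d(u)}+\ip{\zeta(u)}{\zeta(u)-\zeta(s)}.
\]
\begin{enumerate}[(a)]
\item $\ip{p(t)}{\overline d}=-c_0$ for all $t$.
\item Shifting the argument by $2\pi/J$ multiplies $p$ and $d$ by one permutation matrix, and multiplies $\zeta$ by an orthogonal matrix with no nonzero fixed vector.
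\item For all $s,t$, the function $K(\cdot\,;s,t)$ has mean zero and $\int_t^sK(u;s,t)\,du\ge c\sin^4\frac{s-t}2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: waveforms.} For a real trigonometric polynomial $y$, let
\[
\mathcal R_y(\tau)=\frac1{2\pi}\int_0^{2\pi}y(\theta-\tau)\,\sigma(y(\theta))\,d\theta .
\]
This is a trigonometric polynomial of degree at most that of $y$, with constant term $\overline y\cdot\overline{\sigma(y)}$. It satisfies $\mathcal R_y'(0)=0$ because $y'\sigma(y)=(\phi^*(y))'$. Reversing time in $y$ turns $\mathcal R_y(\tau)$ into $\mathcal R_y(-\tau)$. We use three kinds of waveforms.

First, consider $y=b+\lambda(\cos\theta+\cos(2\theta+\vartheta))$. The coefficient of $\sin2\tau$ in $\mathcal R_y$ is $-\partial_\vartheta\overline{\phi^*(y)}$. Suppose it vanishes for all $b,\lambda,\vartheta$. Convolving in $b$, we see that $\overline{\varphi(y)}$ is independent of $\vartheta$ for every mollification $\varphi$ of $\phi^*$. Its third derivative in $\lambda$ at $0$ is $\frac34\varphi'''(b)\cos\vartheta$. So $\varphi'''\equiv0$ and $\phi^*$ is quadratic, a contradiction. Hence some $\mathcal R_y$ of degree two has a nonzero odd part. As $\mathcal R_y'(0)=0$, that part is $\kappa(2\sin\tau-\sin2\tau)$, and by time reversal we may take $\kappa>0$.

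Second, since $\sigma$ is not linear, there are $p_+>0>p_-$ with $\sigma(p_+)/p_+\ne\sigma(p_-)/p_-$. A mean-zero step function $y$ with values $p_\pm$ then has $\overline{\sigma(y)}\ne0$. Adding a small constant makes $\overline y\cdot\overline{\sigma(y)}<0$, and this persists for a trigonometric polynomial close to $y$ in $L^1$. That polynomial and its time reversal together contribute an even function with a negative constant term.

Third, $y=\cos l\theta$ contributes a positive multiple of $\cos l\tau$.

Take the first waveform once, then enough copies of the second pair, then enough copies of the third kind. We obtain a finite list $Y$ of nonconstant waveforms, of degrees at most $l_0\ge2$, with
\[
\mathcal R(\tau):=\sum_{y\in Y}\mathcal R_y(\tau)=-w_0+\sum_{l=1}^{l_0}w_l\cos l\tau+\kappa(2\sin\tau-\sin2\tau),\qquad w_0,\ldots,w_{l_0},\kappa>0 .
\]
Put $W_0=\sum_{l\ge1}w_l$ and $W_2=\sum_{l\ge1}l^2w_l$.

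\emph{Step 2: the curve $p$.} For $J>l_0$, let $p(\theta)$ have the entries $y(\theta+2\pi j/J)$, where $y\in Y$ and $0\le j<J$. Averaging $y$ over these shifts gives exactly $\overline y$, so (a) holds with $c_0=Jw_0$. As $J\to\infty$, the Riemann sums $\ip{p(v)}{d(u)}/J$ converge uniformly to $\mathcal R(u-v)$, and so do their derivatives in $v$.

The functions $\beta_1=\ip{p'}d/J$ and $\beta_2=-\ip{p''}d/J$ are $2\pi/J$-periodic, with means $0$ and $W_2$. Their derivatives are, almost everywhere, Riemann sums of fixed piecewise continuous functions of mean zero. Hence $\beta_1\to0$ and $\beta_2\to W_2$ in $W^{1,\infty}$.

\emph{Step 3: the curve $\zeta$.} For large $J$, define $\varrho>0$, $V$, $\chi$ and $\lambda$ by
\[
(\varrho^2)'=-\frac{2\beta_1}{W_0},\quad\overline{\varrho^2}=1,\qquad V=\frac{\sqrt{\beta_2-W_0(\varrho')^2}}\varrho,\qquad\chi(u)=\frac1{\overline V}\int_0^uV,\qquad\lambda=\frac{(\overline V)^2-W_2}3 .
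\]
Then $\varrho-1$ and $\chi(u)-u$ are $2\pi/J$-periodic and tend to $0$ in $W^{2,\infty}$, and $\lambda\to0$. Let $\tilde w_1=w_1-\lambda$, $\tilde w_2=w_2+\lambda$, and $\tilde w_l=w_l$ for $l>2$. Thus $\sum\tilde w_l=W_0$ and $\sum l^2\tilde w_l=(\overline V)^2$. In $\mathbb C^{l_0}\cong\R^{2l_0}$, set
\[
\zeta(u)=\sqrt J\,\varrho(u)\bigl(\sqrt{\tilde w_l}\,e^{\mathrm il\chi(u)}\bigr)_{l=1}^{l_0}.
\]
Property (b) holds because $J>l_0$, and it implies $\overline\zeta=0$. By construction,
\begin{equation}\label{eq:match}
\ip\zeta{\zeta'}=-\ip{p'}d,\qquad\|\zeta'\|^2=-\ip{p''}d,\qquad\overline{\|\zeta\|^2}=JW_0 .
\end{equation}
The mean of $K(\cdot\,;s,t)$ is therefore $J(-w_0-\mathcal R(0)+W_0)=0$. So the integral in (c) is $2\pi$-periodic in $s$, and we may assume $|s-t|\le\pi$. By Fubini's theorem, it equals
\[
J\int_t^s\!\!\int_t^u\Gamma_J(v,u)\,dv\,du,\qquad\Gamma_J(v,u)=-\frac{\ip{p'(v)}{d(u)}+\ip{\zeta(v)}{\zeta'(u)}}J .
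\]
As $J\to\infty$, $\Gamma_J$ and its first two derivatives in $v$ converge in $L^\infty$ to those of $\Gamma_\infty=2\kappa(\cos(u-v)-\cos2(u-v))$. By \eqref{eq:match}, $\Gamma_J$ and $\partial_v\Gamma_J$ vanish at $v=u$, as do $\Gamma_\infty$ and $\partial_v\Gamma_\infty$. Hence $|\Gamma_J-\Gamma_\infty|\le o(1)(u-v)^2$. The double integral of $\Gamma_\infty$ is $\kappa(1-\cos(s-t))^2=4\kappa\sin^4\frac{s-t}2$, and the error is $o(1)(s-t)^4$. Thus (c) holds for large $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}

We prescribe a trajectory and its subgradients, and then show that they come from convex functions. Fix the curves of Lemma~\ref{lem:loop} and let $n=n_1+n_2+2$. Choose $\delta\in(0,1/6]$ with $(2+\delta)/(1-\delta)\le\gamma$, and put $m=1+2\delta\le4/3$. Choose $\nu>0$ so small that $\sigma_0=\sigma(\nu)>0$ satisfies $2\nu\sigma_0<c_0$. Constants below are also independent of the phases $\theta,s,t,u,v$.

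\emph{Step 1: a corrector.} Let $\mathcal K(u;s,t)$ be the mean-zero primitive of $K(u;s,t)$ in $u$, and let $\Omega(t)=\mathcal K(t;t,t)$. The function $\mathcal K$ is $C^{1,1}$ and $2\pi$-periodic in each argument. By Lemma~\ref{lem:loop}(b), $\Omega$ is $2\pi/J$-periodic. Define
\[
A=m\Omega-\tfrac32m\overline\Omega,\qquad\zeta_1=A\zeta/\|\zeta\|^2 .
\]
Then, again by Lemma~\ref{lem:loop}(b) for the last identity,
\begin{equation}\label{eq:corrector}
m\Omega+3\overline A-A=0,\qquad\ip\zeta{\zeta_1}=A,\qquad\overline{\zeta_1}=0 .
\end{equation}
For $\theta\ge1$, set
\[
\hat p(\theta)=\Bigl(p(\theta),\ \nu-\frac{A(\theta)}{\sigma_0\theta}\Bigr)\in\R^{n_1+1},\qquad\hat\zeta(\theta)=\zeta(\theta)+\frac{\zeta_1(\theta)}\theta .
\]

\emph{Step 2: the trajectory.} There is $\omega\in\R^N\setminus\operatorname{span}(\mb1)$ with $\omega_i(\tilde P\omega)_i=1$ for all $i$. This is a classical matrix scaling (cf.\ \cite{Marshall}): minimize $\frac12\omega^T\tilde P\omega-\sum_i\log|\omega_i|$ over an open orthant with mixed signs. The closure of that orthant meets $\operatorname{Null}(\tilde P)$ only at $0$, so a minimizer exists, and its stationarity condition is the claim.

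Let $\theta_0$ be large and $\theta_{k+1}=\theta_k+\theta_k^{-m}$, so that $k\sim\theta_k^{m+1}/(m+1)$. Starting from $\xi^0=0$, $z^0=0$, $\mu^0=0$, define
\begin{gather*}
\xi^k=\xi^{k-1}+\sigma(\hat p(\theta_k)),\qquad z^k=z^{k-1}+\sigma(\nu+\theta_k^{-\delta}),\qquad\eta^k=\hat\zeta(\theta_k),\qquad\mu^k=\mu^{k-1}+\eta^k,\\
x_i^k=(\xi^k,z^k,\omega_i\eta^k),\qquad q_i^k=(0,0,(\tilde P\omega)_i\mu^k).
\end{gather*}
These satisfy \eqref{eq:dual}. Choose $\pi_i^k$ entrywise in $\partial\phi(\omega_i(\eta^k-\eta^{k-1}))$. This is possible for large $\theta_0$, and $\pi_i^k=O(\theta_k^{-m})$ by \eqref{eq:kernel}. Put
\[
G_i^k=-\bigl(\hat p(\theta_k),\ \nu+\theta_k^{-\delta},\ (\tilde P\omega)_i\mu^{k-1}+(P\omega)_i\eta^{k-1}+\pi_i^k\bigr).
\]
Then
\begin{equation}\label{eq:G}
0\in\partial\psi_i(x_i^k-x_i^{k-1})+G_i^k+q_i^{k-1}+(H\x^{k-1})_i .
\end{equation}

Fix a node $i$. Let $x(\theta)$ and $G(\theta)$ interpolate $x_i^k$ and $G_i^k$ linearly between the points $\theta_k$, $k\ge1$. Write $x=(\xi,z,\omega_i\eta)$ and $G=(G_\xi,G_z,G_\eta/\omega_i)$. The mesh size is of order $\theta^{-m}$, so
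\begin{equation}\label{eq:asym}
\begin{aligned}
G_\xi&=-\hat p+O(\theta^{-m}),&G_\xi'&=-\hat p'+O(\theta^{-m}),&\xi'&=\theta^m\sigma(\hat p)+O(1),\\
\eta&=\hat\zeta+O(\theta^{-m}),&\eta'&=\hat\zeta'+O(\theta^{-m}),&G_\eta'&=-\theta^m\hat\zeta+O(1).
\end{aligned}
\end{equation}
Also $G_z'\ge c\theta^{-1-\delta}$ and $z'\ge c\theta^m$. Integration by parts shows that the integral of $u^m$ times a bounded mean-zero $2\pi$-periodic function, over any subinterval of $[1,\theta]$, is $O(\theta^m)$. Hence, with $a=(\overline d,\sigma_0,\sigma_0,0)$,
\begin{equation}\label{eq:drift}
\|G_i^k\|+\|q_i^k\|=O(\theta_k^m),\qquad x_i^k/k\to a,\qquad\ip{G_i^k}a\to c_0-2\nu\sigma_0>0 .
\end{equation}

\emph{Step 3: the subgradient inequality.} Let $U(\theta)=\int_{\theta_1}^\theta\ip G{x'}$ and
\[
D(s,t)=U(s)-U(t)-\ip{G(t)}{x(s)-x(t)}=\int_t^s\!\!\int_t^u\ip{G'(v)}{x'(u)}\,dv\,du .
\]
Write $\tau=s-t$ and $T=\max\{s,t\}$. We claim that, for all sufficiently large $s$ and $t$,
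\begin{equation}\label{eq:claim}
D(s,t)\ge cT^\delta\tau^2 .
\end{equation}
Split $D=D_z+D_o$, where $D_z$ is the contribution of the coordinate $z$. Then $D_z\ge c\int_t^s(t^{-\delta}-u^{-\delta})u^m\,du$. Since $|t^{-\delta}-u^{-\delta}|\ge\delta t^{-\delta}|u-t|/\max\{u,t\}$, restricting the integral to the upper half of the interval gives
\[
D_z\ge ct^{-\delta}T^{2\delta}\tau^2 .
\]
So \eqref{eq:claim} follows once we show
\begin{equation}\label{eq:osc}
D_o\ge-C(1+T^{2\delta}/t)\tau^2 .
\end{equation}

\emph{Distant phases: $|\tau|>t^{2/3}$.} Integrating once and using \eqref{eq:asym},
\begin{align*}
D_o&=\int_t^s\bigl(\ip{G_\xi(u)-G_\xi(t)}{\xi'(u)}+\ip{G_\eta'(u)}{\eta(s)-\eta(u)}\bigr)du\\
&=\int_t^su^m\bigl(K(u;s,t)+\ip{\zeta(u)}{\zeta(s)-\eta(s)}+O(1/u+1/t)\bigr)du=O(T^m+|\tau|T^m/t),
\end{align*}
because the first two terms in the last integrand have mean zero in $u$. If $T\le2t$, this is $O(\tau^2)$ since $m\le4/3$. Otherwise $|\tau|\ge T/2$, and it is $O((1+T^{m-1}/t)\tau^2)$. Both cases give \eqref{eq:osc}.

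\emph{Nearby phases: $|\tau|\le t^{2/3}$.} For $u,v$ between $s$ and $t$, both $1/u$ and $1/v$ equal $1/t+O(t^{-4/3})$. By \eqref{eq:asym} and $m\le4/3$, the integrand of the double integral for $D_o$ is
\[
-u^m\Bigl(\ip{p'(v)}{d(u)}-\frac{A'(v)}t\Bigr)-v^m\Bigl(\ip{\zeta(v)}{\zeta'(u)}+\frac{\ip{\zeta_1(v)}{\zeta'(u)}+\ip{\zeta(v)}{\zeta_1'(u)}}t\Bigr)+O(1).
\]
Integrate the first part in $v$ and the second part in $u$. This yields $D_o=\int_t^su^m(K+K_1/t)\,du+O(\tau^2)$, where
\[
K_1(u;s,t)=2A(u)-A(s)-A(t)+\ip{\zeta_1(s)-\zeta_1(u)}{\zeta(s)-\zeta(u)}.
\]
Replace $u^m$ by $t^m+mt^{m-1}(u-t)$ in front of $K$, and by $t^m$ in front of $K_1/t$. Each replacement costs $O(t^{m-2}\tau^2)$; for the first, integrate by parts against the bounded primitive $\mathcal K$. Thus
\begin{equation}\label{eq:expand}
D_o=t^m\Bigl(\int_t^sK\,du+\frac Bt\Bigr)+O(\tau^2),\qquad B:=m\int_t^s(u-t)K\,du+\int_t^sK_1\,du .
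\end{equation}

We bound $B$ in two ways. First, $K=O(|\tau|)$ on the interval of integration. Moreover, $\int_t^sK_1\,du$ is, up to $O(|\tau|^3)$, twice the error of the trapezoidal rule for the $C^{1,1}$ function $A$. So $B=O(|\tau|^3)$.

Second, let $\Sigma=|\sin(\tau/2)|$, which is comparable to the distance from $\tau$ to $2\pi\mathbb Z$. The mean of $K_1$ in $u$ is $3\overline A-A(t)$. Periodicity gives
\begin{align*}
\int_t^s(u-t)K\,du&=\tau\mathcal K(s;s,t)-\int_t^s\mathcal K\,du=\tau\Omega(t)+O((1+|\tau|)\Sigma),\\
\int_t^sK_1\,du&=\tau(3\overline A-A(t))+O(\Sigma).
\end{align*}
The leading terms cancel in $B$ by \eqref{eq:corrector}, so $B=O((1+|\tau|)\Sigma)$.

Using the first bound for $|\tau|\le1$ and the second for $|\tau|>1$, we get $|B|\le C\Sigma|\tau|^{3/2}$. With $c$ from Lemma~\ref{lem:loop}(c), Young's inequality gives $|B|/t\le c\Sigma^4+Ct^{-4/3}\tau^2$. Substituting this and Lemma~\ref{lem:loop}(c) into \eqref{eq:expand} yields $D_o\ge-C\tau^2$. This proves \eqref{eq:osc} and \eqref{eq:claim}.

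\emph{Step 4: the problem.} Let $\ell_i^k(x)=U(\theta_k)+\ip{G_i^k}{x-x_i^k}$, where $U$ is that of node $i$. By \eqref{eq:claim}, for all large $j$ and $k$,
\begin{equation}\label{eq:interp}
\ell_i^j(x_i^j)-\ell_i^k(x_i^j)=D(\theta_j,\theta_k)\ge c\max\{\theta_j,\theta_k\}^\delta(\theta_j-\theta_k)^2\ge0 .
\end{equation}
Fix one large $j$. Then \eqref{eq:drift} and \eqref{eq:interp} give a constant $c_1>0$ such that, for all nodes and all large $k$,
\begin{equation}\label{eq:ell}
\ell_i^k(x_i^k)\ge\ell_i^j(x_i^k)\ge c_1k,\qquad\ell_i^k(0)=\ell_i^k(x_i^j)-\ip{G_i^k}{x_i^j}\le-c\theta_k^{2+\delta}.
\end{equation}

Let $\Xi$ be a regular cross-polytope centered at the origin, with a vertex $b_0$ in the direction of $a$, and so small that $\ip{b_0}a<c_1/2$. Define
\[
f_i(x)=\max_{b\in\Xi}\Bigl(\ip bx-\frac{\|b\|^2}{2M_i}\Bigr).
\]
This function is convex, and its gradient is the projection of $M_ix$ onto $\Xi$. So $\nabla f_i$ is $M_i$-Lipschitz, $f_i=\frac{M_i}2\|\cdot\|^2$ near the origin, and $f_i>0$ elsewhere. Since $a$ is interior to the normal cone of $\Xi$ at $b_0$, we have $\nabla f_i(x_i^k)=b_0$ for all large $k$.

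For a sufficiently large $k_0$, define the convex function
\[
h_i(x)=\max\Bigl\{0,\ \sup_{k\ge k_0}\bigl(\ell_i^k(x)+\ip{q_i^{k_0}-b_0}x\bigr)\Bigr\}.
\]
By \eqref{eq:drift} and \eqref{eq:ell}, the $k$th affine piece is at most $-c\theta_k^{2+\delta}+C\theta_k^m\|x\|$. It can be positive only if $\theta_k^{1-\delta}<C\|x\|$. Hence $h_i$ vanishes near the origin, and
\[
h_i(x)\le C\|x\|^{1+m/(1-\delta)}=C\|x\|^{(2+\delta)/(1-\delta)} .
\]
This proves (a). The origin is the only minimizer of $F$, and $\partial F(\mb0)=\{\mb0\}$, which proves (b).

Let $k\ge k_0$. By \eqref{eq:interp}, the supremum at $x_i^k$ is attained by the $k$th piece. Its value is at least $ck$, by \eqref{eq:ell} and $\ip{q_i^{k_0}}{x_i^k}=\ip{\mu^{k_0}}{\eta^k}=O(\theta_{k_0}^m)=o(k_0)$. Therefore $G_i^k+q_i^{k_0}-b_0\in\partial h_i(x_i^k)$. Together with \eqref{eq:G}, this shows that $(\x^k,\q^k-\q^{k_0})_{k\ge k_0}$ satisfies \eqref{eq:opt} and \eqref{eq:dual}. It is thus the trajectory of DAMM from $(\x^{k_0},\mb0)$. Along it, $\|x_i^k\|\ge ck$, $F(\x^k)-F^\star\ge ck$ and $\|\Pi\x^k\|\ge c\|\eta^k\|\ge c$. Shifting the index by $k_0$ proves (c).

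\end{document}
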